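\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{algorithm}[definition]{Algorithm}
\newtheorem{example}[definition]{Example}
\newcommand{\bproof}{\noindent{\bf Proof.}\ }
\newcommand{\eproof}{\hspace*{\fill}~\mbox{\rule[0pt]{1.3ex}{1.3ex}}\medskip}
\newcommand{\abf}{\mathbf{a}}
\newcommand{\cbf}{\mathbf{c}}
\newcommand{\dbf}{\mathbf{d}}
\newcommand{\mbf}{\mathbf{m}}
\newcommand{\nbf}{\mathbf{n}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Wcal}{\mathcal{W}}

\begin{document}

\title{Optimal Greedy Constructions of Optical Queues With a Limited Number of
Recirculations: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optical buffers can be built from crossbar Switches and fiber Delay Lines (SDL),
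but signal degradation limits how often a packet may recirculate through them.
For $M$ fibers and at most $k$ recirculations, where $1\leq k\leq M-1$,
Cheng \emph{et al.} reduced the choice of the delays in certain self-routing optical queues
to a maximization over greedy constructions.
These are indexed by the sequences of $k$ positive integers with sum $M$ and first entry at least two.
Huang and Cheng proved, by a long induction along Euclid's algorithm,
that at most two such sequences are optimal, and gave an algorithm that produces them.

We give a short, self-contained proof of their theorem.
After a change of variables, the objective is a tridiagonal determinant,
which is invariant under reversal.
A single comparison rule, applied where the partial sums deviate most from a straight line,
then shows that the optimal sequences are the one with partial sums $\lceil iM/k\rceil$
and the one with partial sums $\lfloor iM/k\rfloor+1$, for $0<i<k$.
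Hence there is one optimal sequence if $\gcd(M,k)=1$ and there are exactly two otherwise.
For $\gcd(M,k)\geq 3$, the original theorem gives only ``at most two.''
\end{abstract}

\begin{IEEEkeywords}
Continuants, Euclid's algorithm, fiber delay lines, maximum representable integer, optical queues.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

A packet that is to remain in optical form can be held back only by keeping it in motion.
Optical queues are therefore assembled from Switches and fiber Delay Lines (SDL),
with the switches steering each packet through fibers whose delays add up to its waiting time.
Every pass through a fiber costs power and adds noise,
so a practical design must bound the number of passes.

Cheng, Chang, Yang, Chao, Lee, and Lien \cite{PartI} studied this constraint
for self-routing constructions of linear compressors, linear decompressors,
and 2-to-1 FIFO multiplexers that use $M$ fibers with delays $\dbf_1^M=(d_1,d_2,\ldots,d_M)$.
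The route of a packet with delay $x$ is found by scanning $d_M,d_{M-1},\ldots,d_1$ once
and subtracting from $x$ each delay that does not exceed what is left of it.
The \emph{maximum representable integer} $B(\dbf_1^M;k)$ is the largest integer $y$
such that the scan reduces each of $0,1,\ldots,y$ to zero with at most $k$ subtractions
(so it is $0$ if $M=0$ or $k=0$).
It is the maximum delay, or the buffer size, that the queue attains with at most $k$ recirculations.

The problem is nontrivial when $M\geq 2$ and $1\leq k\leq M-1$, and we assume this throughout. Let
\begin{equation}\label{eq:N}
\Ncal_{M,k}=\Bigl\{\nbf_1^k\in(\mathbf{Z}^+)^k:\ n_1\geq 2,\ n_1+n_2+\cdots+n_k=M\Bigr\}.
\end{equation}
A sequence $\nbf_1^k\in\Ncal_{M,k}$ with partial sums $s_i=n_1+\cdots+n_i$ (and $s_0=0$)
determines a \emph{greedy construction}, whose delays are
\begin{equation}\label{eq:greedy}
d_j=B(\dbf_1^{j-1};i)+1, \quad\textrm{for } s_{i-1}<j\leq s_i \textrm{ and } 1\leq i\leq k.
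\end{equation}
The sequence is \emph{optimal} if the resulting $B(\dbf_1^M;k)$ is maximal over $\Ncal_{M,k}$.
It was shown in \cite{PartI} that the best delays for the constructions above are always greedy,
which leaves the task of finding the optimal sequences.

Huang and Cheng \cite[Theorem~9]{PartII} showed that there is one optimal sequence if $\gcd(M,k)=1$,
that there are two if $\gcd(M,k)=2$, and that there are at most two if $\gcd(M,k)\geq 3$.
They also gave an algorithm for the candidates.
Their proof, the only one that we know of,
sets up a new optimization problem at each step of Euclid's algorithm
and carries comparison rules from each step to the next, treating odd and even steps separately.
It rests on eight lemmas that are proved in ten appendices.

We keep their basic move, the transfer of one unit between adjacent entries,
and our comparison rule (Lemma~\ref{lem:rule}) is a form of the first-level case
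of their Lemmas~18 and~21. Two observations replace the rest of their argument.
First, the problem has a reversal symmetry,
which becomes visible when $B(\dbf_1^M;k)+1$ is written as a tridiagonal determinant, or \emph{continuant}.
In this form the comparison rule also takes only a few lines to prove.
Second, the rule is a bound on second differences of the deviation $s_i-iM/k$.
Applied at a maximum of the deviation, it forces the deviation to stay in $[0,1]$,
and one more application determines the sequence.
Euclid's algorithm plays no part in the optimization.
It appears only when we check that the algorithm of \cite{PartII} produces our closed forms.
The symmetry shows, in addition, that both candidates are optimal when $\gcd(M,k)\geq 3$.

The closest work outside optical queueing concerns extremal continuants.
Ramharter \cite{Ram83,Ram05} studied the maximum of the semi-regular continuant
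over the rearrangements of a given sequence,
and showed that for two distinct entry values the maximizer is unique up to reversal.
De~Luca, Edson, and Zamboni \cite[Theorem~3]{DEZ} used the structure theory of Sturmian words
to describe those maximizers by powers of Christoffel words, the same pattern that arises here.
The comparison of continued fractions by lexicographic order (Lemma~\ref{lem:order})
is a standard tool in those papers.
Our comparison rule is also akin to Markoff's condition,
which characterizes the balanced bi-infinite binary words \cite{Reu06}.
Our continuant has a different coefficient, and only the sum of its entries is fixed.
The proof below relies on none of these results.

Section~\ref{sec:optimal} states the theorem, Section~\ref{sec:proof} proves it,
and Section~\ref{sec:conclusion} concludes.
Two routine inductions are given in the appendices.

\section{The Optimal Constructions}\label{sec:optimal}

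To state the theorem in full, we recall the two operations
from which the algorithm of Huang and Cheng is built \cite[Definitions~2 and~6]{PartII}.

\begin{definition}\label{def:pre}\textbf{(Left and right pre-sequences)}
Let $P=qQ+r$ with integers $q\geq 1$ and $0<r<Q$,
and let $\cbf_1^r$ be a sequence of positive integers with partial sums $0=t_0<t_1<\cdots<t_r=Q$.
Both $L_{P,Q}(\cbf_1^r)$ and $R_{P,Q}(\cbf_1^r)$ are sequences of length $Q$
with $r$ entries equal to $q+1$ and all other entries equal to $q$.
The entries $q+1$ are at positions $t_0+1,\ldots,t_{r-1}+1$ in $L_{P,Q}(\cbf_1^r)$,
and at positions $t_1,\ldots,t_r$ in $R_{P,Q}(\cbf_1^r)$.
\end{definition}

The following theorem contains all three parts of \cite[Theorem~9]{PartII}.

\begin{theorem}\label{thm:main}
Let $M\geq 2$ and $1\leq k\leq M-1$.
The optimal sequences over $\Ncal_{M,k}$ are precisely the sequences $\nbf_1^k$ with sum $M$
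whose partial sums satisfy one of the conditions
\begin{align}
s_i&=\lceil iM/k\rceil &&\textrm{for all } 0<i<k, \label{eq:first}\\
s_i&=\lfloor iM/k\rfloor+1 &&\textrm{for all } 0<i<k. \label{eq:second}
\end{align}

(i) If $\gcd(M,k)=1$, then the output $\nbf(1)$ of Algorithm~\ref{alg} is the only optimal sequence.

(ii) If $\gcd(M,k)\geq 2$, then there are exactly two optimal sequences,
namely the outputs $\nbf(1)$ and $\mbf(1)$ of Algorithm~\ref{alg}.
\end{theorem}

\begin{algorithm}\label{alg}\textbf{(\cite[Algorithm~10]{PartII}, with its two parity cases merged)}

Step 1. Starting from $r_{-1}=M$ and $r_0=k$, perform the divisions
$r_{h-2}=q_hr_{h-1}+r_h$, $0\leq r_h<r_{h-1}$, for $h=1,2,\ldots,N$, stopping at $r_N=0$.
Then $r_{N-1}=\gcd(M,k)$ and $q_N\geq 2$.

Step 2. Let $\nbf(N)=(q_N,\ldots,q_N)$, of length $r_{N-1}$.
If $r_{N-1}\geq 2$, also define a sequence $\mbf(N)$ of the same length,
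equal to $(q_N+1,q_N,\ldots,q_N,q_N-1)$ for odd $N$
and to $(q_N-1,q_N,\ldots,q_N,q_N+1)$ for even $N$.

Step 3. For $h=N-1,N-2,\ldots,1$, obtain $\nbf(h)$ from $\nbf(h+1)$
by applying $L_{r_{h-2},r_{h-1}}$ if $h$ is odd and $R_{r_{h-2},r_{h-1}}$ if $h$ is even.
If $r_{N-1}\geq 2$, obtain $\mbf(h)$ from $\mbf(h+1)$ in the same way.
\end{algorithm}

\begin{example}
For $M=24$ and $k=9$, conditions \eqref{eq:first} and \eqref{eq:second} give
\[
(3,3,2,3,3,2,3,3,2) \quad\textrm{and}\quad (3,3,3,2,3,3,2,3,2).
\]
These are the two candidates listed in \cite[Example~15]{PartII}.
By Theorem~\ref{thm:main} both are optimal, and both give $B(\dbf_1^{24};9)=330687$.
\end{example}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We begin with the change of variables
\begin{equation}\label{eq:a}
\abf=(a_1,a_2,\ldots,a_k)=(n_1+1,\ n_2+2,\ \ldots,\ n_k+2).
\end{equation}
It maps $\Ncal_{M,k}$ bijectively onto the set $\Wcal$ of sequences of $k$ integers,
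each at least $3$, with sum $M+2k-1$.
The first entry no longer has a special role, and $\Wcal$ is closed under reversal.

For $\cbf_1^\ell=(c_1,\ldots,c_\ell)$, let $K(\cbf_1^\ell)$ be the determinant of the tridiagonal matrix
with $c_1,\ldots,c_\ell$ on the diagonal and $\sqrt2$ everywhere on the two neighboring diagonals.
For the empty sequence, let $K=1$.
Reversing a sequence does not change $K$, and Laplace expansion along the first $i$ rows gives
\begin{equation}\label{eq:split}
K(\cbf_1^\ell)=K(\cbf_1^i)K(\cbf_{i+1}^\ell)-2K(\cbf_1^{i-1})K(\cbf_{i+2}^\ell),
\quad\textrm{for } 1\leq i<\ell.
\end{equation}

The first lemma rewrites the recursion for the greedy delays found in \cite{PartI}
and quoted in \cite[Theorem~17]{PartII}.
For completeness, Appendix~\ref{app:K} derives it from the definition of $B$.

\begin{lemma}\label{lem:K}
Let $\nbf_1^k\in\Ncal_{M,k}$, and let $\dbf_1^M$ and $\abf$ be given by \eqref{eq:greedy} and \eqref{eq:a}.
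Then $B(\dbf_1^M;k)+1=K(\abf)$.
\end{lemma}

Thus $\nbf_1^k$ is optimal if and only if $\abf$ maximizes $K$ over $\Wcal$,
in which case we call $\abf$ optimal too.
\emph{The reversal of an optimal $\abf$ is optimal.}

For a nonempty sequence of integers that are all at least $3$,
put $[\cbf_1^\ell]=K(\cbf_1^\ell)/K(\cbf_2^\ell)$. Then $[c_1]=c_1$.
By \eqref{eq:split} with $i=1$ and induction on $\ell$,
these determinants are positive, these ratios exceed $2$, and
\begin{equation}\label{eq:cf}
[\cbf_1^\ell]=c_1-\frac{2}{[\cbf_2^\ell]}\in(c_1-1,c_1), \quad\textrm{for } \ell\geq 2.
\end{equation}

\begin{lemma}\label{lem:order}
Let $\ubf$ and $\vbf$ be nonempty sequences of integers that are all at least $3$.
If $\ubf$ has the larger entry at the first position where they differ,
or if $\ubf$ is a proper prefix of $\vbf$, then $[\ubf]>[\vbf]$.
\end{lemma}

\bproof
If $u_1>v_1$, then $[\ubf]>u_1-1\geq v_1\geq[\vbf]$.
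If $\ubf=(v_1)$ and $\vbf$ is longer, then $[\ubf]=v_1>[\vbf]$.
Every other case arises from one of these by putting the same entries in front of both sequences,
which preserves the inequality by \eqref{eq:cf}.
\eproof

Define the \emph{deviation} of $\abf\in\Wcal$ by
\[
f(i)=1+\sum_{j=1}^{i}\Bigl(a_j-2-\frac{M}{k}\Bigr), \quad\textrm{for } 0\leq i\leq k.
\]
By \eqref{eq:a},
\begin{equation}\label{eq:f}
f(0)=1,\qquad f(k)=0,\qquad f(i)=s_i-iM/k \quad\textrm{for } 1\leq i\leq k.
\end{equation}
The reversal of $\abf$ has deviation $i\mapsto 1-f(k-i)$.
For $1\leq t\leq\min\{i,k-i\}$, the second difference
\begin{equation}\label{eq:Delta}
\Delta_i(t)=2f(i)-f(i-t)-f(i+t)=\sum_{j=1}^{t}(a_{i+1-j}-a_{i+j})
\end{equation}
is an integer.

\begin{lemma}\label{lem:rule}\textbf{(Comparison rule)}
Let $\abf$ be optimal, let $1\leq T\leq\min\{i,k-i\}$,
and suppose that $\Delta_i(t)>0$ for $t=1,2,\ldots,T$. Then:

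(i) $\Delta_i(T)=1$.

(ii) If $T=i$, then $k=2i$.
\end{lemma}

\bproof
Since $\Delta_i(1)>0$, we have $a_i-1\geq a_{i+1}\geq 3$.
Moving one unit from $a_i$ to $a_{i+1}$ therefore gives a sequence $\abf'\in\Wcal$. Let
\[
\ubf=(a_i-1,a_{i-1},\ldots,a_1),\qquad \vbf=(a_{i+1},a_{i+2},\ldots,a_k),
\]
and let $C=K(\abf_1^{i-1})K(\abf_{i+2}^k)>0$.
By \eqref{eq:split}, \eqref{eq:cf}, and the invariance of $K$ under reversal,
\[
K(\abf)=C\bigl(([\ubf]+1)[\vbf]-2\bigr),\qquad K(\abf')=C\bigl([\ubf]([\vbf]+1)-2\bigr).
\]
As $K(\abf')\leq K(\abf)$, it follows that $[\ubf]\leq[\vbf]$.

For $t\leq T$, the $t$th partial sum of $\ubf$ minus that of $\vbf$ equals $\Delta_i(t)-1\geq 0$.
If $\ubf$ and $\vbf$ differed within their first $T$ entries,
then $\ubf$ would have the larger entry at the first difference,
and Lemma~\ref{lem:order} would give $[\ubf]>[\vbf]$.
So their first $T$ entries agree, which proves (i).
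If $T=i$, then $\ubf$ is a prefix of $\vbf$.
By Lemma~\ref{lem:order} it is not a proper prefix, so $i=k-i$.
\eproof

The last lemma evaluates Algorithm~\ref{alg}.
It is an instance of the classical link between Euclid's algorithm and discretized lines
(see \cite[Chapter~2]{Lothaire}), and it is proved in Appendix~\ref{app:alg}.

\begin{lemma}\label{lem:alg}
The outputs of Algorithm~\ref{alg} have length $k$ and sum $M$.
The sequence $\nbf(1)$ satisfies \eqref{eq:first},
and, if $\gcd(M,k)\geq 2$, the sequence $\mbf(1)$ satisfies \eqref{eq:second}.
\end{lemma}

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
The set $\Wcal$ is finite and nonempty, so an optimal sequence exists.
Let $\abf$ be any optimal sequence, and let $f$ be its deviation.

\emph{Step 1: $0\leq f\leq 1$.}
Suppose that $\max f>1$, and let $i$ be the smallest index at which the maximum is attained.
Then $0<i<k$. Put $T=\min\{i,k-i\}$.
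For $1\leq t\leq T$ we have $f(i-t)<f(i)$ and $f(i+t)\leq f(i)$, so $\Delta_i(t)>0$.
Lemma~\ref{lem:rule}(ii) rules out $i<k-i$. Hence $i+T=k$, and since $f(k)=0$,
\[
\Delta_i(T)=f(i)+\bigl(f(i)-f(i-T)\bigr)>1.
\]
This contradicts Lemma~\ref{lem:rule}(i). So $f\leq 1$.
The same bound for the reversal of $\abf$ gives $f\geq 0$.

\emph{Step 2: $f$ does not take both of the values $0$ and $1$ on $\{1,\ldots,k-1\}$.}
Let $p=k/\gcd(M,k)$. By \eqref{eq:f}, $f(i)$ is an integer exactly when $p$ divides $i$.
So $0<f(i)<1$ at all other indices, and
\[
f(0),\ f(p),\ f(2p),\ \ldots,\ f(k)
\]
is a binary word that begins with $1$ and ends with $0$.
Suppose that the claim fails.
Then this word contains a $1$ and a $0$ that are neighbors, neither being its first or last letter.
Consider the maximal run of $1$'s and the maximal run of $0$'s that contain them.
Reversing $\abf$ reverses the word and exchanges $0$ with $1$.
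We may therefore assume that the run of $1$'s, of length $\ell$ say, is no longer than the run of $0$'s.

Let the two neighbors be $f(i)=1$ and $f(i+\sigma p)=0$, where $0<i<k$ and $\sigma=\pm1$.
The run of $0$'s reaches at least as far as the index $i+\sigma\ell p$.
Hence $f(i+\sigma\ell p)=0$, and $f(i+\sigma t)<1$ for $1\leq t\leq\ell p$.
Together with $f\leq 1$, this gives
\[
\Delta_i(t)>0, \quad\textrm{for } 1\leq t\leq\min\{\ell p,\ i,\ k-i\}.
\]
If the run of $1$'s begins the word, then $\sigma=1$, $i=(\ell-1)p$, and $k\geq i+\ell p>2i$.
This contradicts Lemma~\ref{lem:rule}(ii) with $T=i$.
Otherwise, as the word ends with $0$, the run has a $0$ on each side, so $f(i-\sigma\ell p)=0$ as well.
Then $\Delta_i(\ell p)=2$, which contradicts Lemma~\ref{lem:rule}(i) with $T=\ell p$.

\emph{Step 3: The optimal sequences.}
By Steps 1 and 2, the values $f(1),\ldots,f(k-1)$ all lie in $[0,1)$ or all lie in $(0,1]$.
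By \eqref{eq:f}, these two alternatives are \eqref{eq:first} and \eqref{eq:second},
and each of them determines the sequence.
Reversal of $\abf$ exchanges the two alternatives and preserves optimality,
so both sequences belong to $\Ncal_{M,k}$ and are optimal.
They coincide if and only if $iM/k$ is not an integer for any $0<i<k$,
that is, if and only if $\gcd(M,k)=1$.
Parts (i) and (ii) now follow from Lemma~\ref{lem:alg}.
\eproof

\section{Conclusion}\label{sec:conclusion}

For $1\leq k\leq M-1$, the optimal greedy constructions with $M$ fibers and at most $k$ recirculations
are obtained by rounding the multiples of $M/k$ as in \eqref{eq:first} and \eqref{eq:second}.
We derived this from one comparison rule and the reversal symmetry of a continuant.
The argument recovers the theorem of Huang and Cheng, including its algorithmic description,
and shows that their two candidates are both optimal whenever $\gcd(M,k)\geq 2$.

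\appendices

\section{Proof of Lemma~\ref{lem:K}}\label{app:K}

Let $b(j,i)=B(\dbf_1^j;i)+1$.
This is the least nonnegative integer that the scan of $d_j,\ldots,d_1$
fails to reduce to zero with at most $i$ subtractions.
It is nondecreasing in $i$, and $b(0,i)=b(j,0)=1$.
Integers below $d_j$ skip $d_j$ and all others use it. So for $i,j\geq 1$,
\begin{equation}\label{eq:b}
b(j,i)=
\begin{cases}
b(j-1,i), &\textrm{if } d_j>b(j-1,i),\\
d_j+b(j-1,i-1), &\textrm{if } d_j\leq b(j-1,i).
\end{cases}
\end{equation}
In this notation, \eqref{eq:greedy} says that $d_j=b(j-1,i)$ for $s_{i-1}<j\leq s_i$.

Put $x_i=b(s_i,i)$, so that $x_0=1$.
By \eqref{eq:b}, $d_j=j$ for $j\leq n_1$, and $x_1=n_1+1=a_1$.
As $n_1\geq 2$, the relations
\begin{equation}\label{eq:hyp}
x_i=d_{s_i}+x_{i-1} \quad\textrm{and}\quad d_{s_i}>x_{i-1}
\end{equation}
hold for $i=1$. Suppose that they hold for some $i<k$.
Since $d_{s_i}=b(s_i-1,i)\leq b(s_i-1,i+1)$, the second case of \eqref{eq:b} gives
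\[
d_{s_i+1}=b(s_i,i+1)=2d_{s_i}>x_i.
\]
Now let $j$ run through $s_i+1,\ldots,s_{i+1}$.
At each step we have $d_j>x_i=b(j-1,i)$ and $d_j=b(j-1,i+1)$,
so \eqref{eq:b} gives $b(j,i)=x_i$ and $b(j,i+1)=d_j+x_i$.
The latter number is $d_{j+1}$ if $j<s_{i+1}$, and it is $x_{i+1}$ if $j=s_{i+1}$.
This proves \eqref{eq:hyp} for $i+1$, and also shows that
\[
x_{i+1}=2d_{s_i}+n_{i+1}x_i=a_{i+1}x_i-2x_{i-1}.
\]
By \eqref{eq:split}, the numbers $K(\abf_1^i)$ satisfy the same recursion,
and they have the same two initial values. Hence $x_k=K(\abf)$.
\eproof

\section{Proof of Lemma~\ref{lem:alg}}\label{app:alg}

Let $\varepsilon=0$ for the sequences $\nbf(h)$ and $\varepsilon=1$ for the sequences $\mbf(h)$.
By construction, the sequence at level $h$ has length $Q=r_{h-1}$ and sum $P=r_{h-2}$.
We show by downward induction on $h$ that for $0<i<Q$, its $i$th partial sum is
\begin{equation}\label{eq:level}
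\Bigl\lceil\frac{iP+\varepsilon}{Q}\Bigr\rceil \textrm{ if $h$ is odd},
\qquad
\Bigl\lfloor\frac{iP-\varepsilon}{Q}\Bigr\rfloor \textrm{ if $h$ is even}.
\end{equation}
The lemma is the case $h=1$, because $\lceil(iM+1)/k\rceil=\lfloor iM/k\rfloor+1$.

For $h=N$, the two expressions equal $iq_N+\varepsilon$ and $iq_N-\varepsilon$,
in agreement with Step~2 of the algorithm.
Let $h<N$, write $P=qQ+r$ with $r=r_h$,
and let $t_0,\ldots,t_r$ be the partial sums at level $h+1$.
Fix $0<i<Q$, and note that $0\leq ir\pm\varepsilon\leq Qr$.

If $h$ is odd, then $t_j=\lfloor(jQ-\varepsilon)/r\rfloor$ for $0<j<r$.
So $t_j+1\leq i$ if and only if $jQ<ir+\varepsilon$; for $j=0$, both inequalities hold.
By the definition of $L_{P,Q}$, the $i$th partial sum at level $h$ is
\[
iq+\bigl|\{0\leq j<r:\ jQ<ir+\varepsilon\}\bigr|
=iq+\Bigl\lceil\frac{ir+\varepsilon}{Q}\Bigr\rceil
=\Bigl\lceil\frac{iP+\varepsilon}{Q}\Bigr\rceil.
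\]

If $h$ is even, then $t_j=\lceil(jQ+\varepsilon)/r\rceil$ for $0<j<r$.
So $t_j\leq i$ if and only if $jQ\leq ir-\varepsilon$; for $j=r$, both inequalities fail.
By the definition of $R_{P,Q}$, the $i$th partial sum at level $h$ is
\[
iq+\bigl|\{1\leq j\leq r:\ jQ\leq ir-\varepsilon\}\bigr|
=iq+\Bigl\lfloor\frac{ir-\varepsilon}{Q}\Bigr\rfloor
=\Bigl\lfloor\frac{iP-\varepsilon}{Q}\Bigr\rfloor.
\]
This proves \eqref{eq:level}.
\eproof

\end{document}
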